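# Minimum Induced Risk from Polylogarithmically Many Deployments

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a decision-maker learn how a population responds before she can find the model that does best under that response? We show that she can find the model exponentially faster. Subjects occupy a feature space of $n$ points and game a published classifier at an unknown metric cost. Their probability of moving falls linearly with that cost, as in the strategic response model of Chen, Tang, Zhang and Liu. We give a learner whose induced risk is within $\epsilon$ of the *global* minimum over *all* randomized classifiers. It makes $O(\epsilon^{-6}\log^2 n)$ deployments and sees no labels after deployment. In contrast, predicting the induced risk of every classifier takes $\Omega(n/\log n)$ deployments. By a reduction from distributed vertex cover, we prove a lower bound of $\Omega(\sqrt{\log n/\log\log n})$ for learners that, like ours, explore with deterministic classifiers. If either symmetry or the triangle inequality fails, $\Omega(n)$ deployments are necessary, and we give a weaker polylogarithmic guarantee in each case.

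## 1 Introduction

A lender who publishes an approval rule changes the applications she receives. Her model $h$ is trained on a source distribution $\mathcal D_S$ but evaluated on a distribution $\mathcal D(h)$ of its own making. Chen et al. (2023) call the resulting error the induced risk:

$$\mathrm{Err}_{\mathcal D(h)}(h):=\mathbb E_{\mathcal D(h)}[\ell(h(X),Y)].$$

They bound the gap between a given model and the minimizer $h_T^*$ of this risk, in terms of the unknown distribution $\mathcal D(h_T^*)$. They leave two problems for future work: finding $h_T^*$, and finding a model that is accurate both before and after the response. The three difficulties that motivate their work bear on both problems.

- **The response is unknown.** A cost function on $n$ feature vectors has on the order of $n^2$ parameters, and $n$ is exponential in the number of features.
- **Response data are limited.** They exist only for models that have been deployed, and they may come without labels.
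- **Deployments are expensive.** The induced risk is a non-convex function of $n$ variables, and even one deployment per variable is out of reach.

Our starting point is a calculation in their appendix. For a threshold on $[0,1]$, the importance weight of a rejected point equals its normalized distance to the threshold. The same identity holds in any feature space, so one deployment measures the distance from every populated point to the accepted set. We show that polylogarithmically many such measurements suffice to minimize the induced risk.

### 1.1 Our Contributions

- **Source data and unlabeled responses ⇒ Minimum induced risk.** For every unknown metric cost and every convex Lipschitz loss, $O(\epsilon^{-6}\log^2 n)$ deployments give excess induced risk $\epsilon$ (Theorem 4.1). This is our main result. With $d$ features of $k$ values each, the bound is polynomial in $d\log k$.
- **Lower bounds on deployments.** With deterministic deployments and small constant $\epsilon$, the complexity is $(\log n)^{\Theta(1)}$ (Theorem 4.3). Learning the response takes exponentially more deployments (Theorem 4.4).
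- **Asymmetric costs.** These require $\Omega(n)$ deployments. Logarithmically many rounds suffice if each subject can be shown an independently perturbed model (Section 5).
- **Learning tradeoffs.** For any symmetric cost and any distribution of subjects' stakes, polylogarithmically many deployments attain the best deterministic source–induced tradeoff within a factor of 2. A smaller factor requires $\Omega(n)$ deployments (Section 6).

### 1.2 Related Work

**Performative Prediction.** The induced risk is the performative risk of Perdomo et al. (2020). Known routes to its global minimum assume convexity or a parametric response (Miller et al., 2021), or pay exponentially in a dimension of the model class (Jagadeesan et al., 2022). Farina and Perdomo (2026) give nearly tight deployment bounds for performative stability, which does not imply small induced risk.

**Strategic Classification.** Hardt et al. (2016) assume a known cost. Unknown costs have been handled for linear classifiers (Dong et al., 2018; Ahmadi et al., 2021) and for manipulation graphs from a class of bounded complexity (Lechner et al., 2023; Cohen et al., 2024). Lechner et al. are closest to our protocol, since they also learn who can move from unlabeled shifts. For general personalized manipulations, Shao et al. (2023) prove lower bounds linear in the size of the model class. We know of no earlier polylogarithmic deployment bound with both the model and the metric unrestricted.

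Braverman and Garg (2020) prove, for known one-dimensional costs, that a Lipschitz randomized classifier maximizes accuracy minus the cost paid by qualified subjects. Section 3 combines their argument with the envelope identity of mechanism design (Myerson, 1981). Transport formulas also appear in adversarial classification (Bhagoji et al., 2019).

**Algorithmic Tools.** We use entropic smoothing from optimal transport (Cuturi, 2013; Altschuler et al., 2017), Frank–Wolfe steps with inexact gradients (Jaggi, 2013), and the estimation of sums by minima of exponential variables (Cohen, 1997; Hazan and Jaakkola, 2012). Distances to $O(\log^2 n)$ random sets determine a metric up to distortion $O(\log n)$ (Bourgain, 1985; Linial et al., 1995), which is too coarse here. Beretta et al. (2025) reduce optimal transport to closest-pair computations in a known norm, with running time as the resource. Theorem 4.3 uses the graphs of Kuhn et al. (2016).

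## 2 Notation and Formulation

*Proofs are collected in Appendix A.*

The feature space $\mathcal X$ has $n\ge2$ points. The source $\mathcal D_S$ is a distribution on $\mathcal X\times\mathcal Y$ with feature marginal $\mu$. A *model* is any function $h:\mathcal X\to[0,1]$, read as a score or a probability of acceptance. It is *deterministic* if $h=\mathbf 1_A$ for some set $A$.

The loss $\ell:[0,1]\times\mathcal Y\to[0,1]$ is convex and 1-Lipschitz in its first argument. The 0-1 loss is the case $\ell(s,+1)=1-s$ and $\ell(s,-1)=s$. We write $\mathrm{Err}_{\mathcal D}(h)$ for the expected loss under $\mathcal D$.

**Setup 1 (Cost).** Moving from $x$ to $z$ costs $c(x,z)\in[0,1]$, with $c(x,x)=0$. We call $c$ a *metric* if it is symmetric and satisfies the triangle inequality. Let $c(x,A):=\min_{z\in A}c(x,z)$ and $c(x,\emptyset):=1$.

**Setup 2 (Response).** A subject $(x,y)$ has a private stake $v\in[0,1]$ and moves to a maximizer $x'$ of $z\mapsto v\,h(z)-c(x,z)$. She stays if $x$ is a maximizer. Other ties follow a fixed unknown order on $\mathcal X$. The induced distribution $\mathcal D(h)$ is the law of $(x',y)$.

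**Setup 3 (Stakes).** Unless stated otherwise, $v$ is uniform on $[0,1]$ and independent of $(x,y)$.

A move of cost 1 is never strictly profitable, so larger costs can be truncated at 1. Truncation preserves both metric axioms.

The learner receives labeled source samples and does not know $c$. A *deployment* publishes one model $h$ and returns independent *unlabeled* samples from $\mathcal D(h)$. A *batch* is a group of deployments chosen before any of their outcomes is seen. Expectations in our guarantees are over the samples and the learner's coins, and $0<\epsilon\le1/2$.

All our lower bounds use the 0-1 loss. They hold even if the learner knows $\mathcal D_S$ and sees each $\mathcal D(h)$ exactly, with labels.

### 2.1 Example Settings

**Linear Response.** Facing $\mathbf 1_A$, a subject at $x\notin A$ moves with probability $1-c(x,A)$. For $c(x,z)=\min\{1,|x-z|/B\}$, this is the success probability in Section 4.3 of Chen et al. Uniform stakes are our way of extending that rule to randomized models. They let the label follow the new feature, whereas we keep it fixed. Theorem 3.2 shows that fixed labels are the least favorable case.

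**Common Stake.** Taking $v\equiv1$ gives the best-response model of Hardt et al. It is covered by Corollary 4.2 and Theorem 6.1.

## 3 General Bounds

Define
$$h^c(x):=\max_z\,[h(z)-c(x,z)],\qquad \nu_c(h):=\max_{x,z}\,[h(z)-h(x)-c(x,z)]\ge0.$$
We call $h$ *Lipschitz* if $\nu_c(h)=0$, and we let $\mathrm{OPT}$ be the least source risk of a Lipschitz model. The average of the largest gain available through a profitable move is
$$\Gamma(h):=\mathbb E_{x\sim\mu}\max_z\ \big(h(z)-h(x)\big)\,\mathbf 1\big[h(z)-h(x)>c(x,z)\big].$$

### 3.1 Upper Bound

**Theorem 3.1 (Source risk ⇒ Induced risk).** *For every cost and every model,*
$$\mathrm{Err}_{\mathcal D_S}(h^c)\le \mathrm{Err}_{\mathcal D(h)}(h)\le \mathrm{Err}_{\mathcal D_S}(h)+\mathbb E_\mu[h^c-h]\le \mathrm{Err}_{\mathcal D_S}(h)+\nu_c(h).$$
*For the 0-1 loss, the first inequality is an equality.*

*If instead the stakes are arbitrary, and a move of cost $t$ changes the label with probability at most $\lambda t$, then the induced risk is at most $\mathrm{Err}_{\mathcal D_S}(h)+(1+\lambda)\Gamma(h)$.*

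### 3.2 Lower Bound

**Theorem 3.2 (Minimum induced risk).** *If $c$ satisfies the triangle inequality, then*
$$\min_h\mathrm{Err}_{\mathcal D(h)}(h)=\min_h\max\{\mathrm{Err}_{\mathcal D_S}(h),\mathrm{Err}_{\mathcal D(h)}(h)\}=\mathrm{OPT}.$$
*This is also the minimax induced risk over all stake distributions and all effects of moving on labels.*

For a metric cost, the 0-1 loss and balanced labels, Kantorovich–Rubinstein duality gives $\mathrm{OPT}=\frac12(1-W_c(\mathcal D_+,\mathcal D_-))$. Here $W_c$ is the Wasserstein distance and $\mathcal D_\pm$ are the class-conditional feature distributions.

### 3.3 How to Use the Bounds

Under the triangle inequality, the convex function $\mathrm{Err}_{\mathcal D_S}+\nu_c$ dominates the induced risk and has the same minimum. Information about $\nu_c$ comes from the importance weights. Nobody moves to a rejected point, so
$$\omega_x(\mathbf 1_A):=\frac{\mathbb P_{\mathcal D(\mathbf 1_A)}(X=x)}{\mu(x)}=c(x,A)\qquad(x\notin A,\ \mu(x)>0).\tag{1}$$

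Convexity alone does not give few deployments. Many subjects may crowd onto one destination, which hides all their other options. Theorem 5.2 shows that this can force $\Omega(n)$ deployments.

## 4 Metric Costs

### 4.1 Upper Bound

**Theorem 4.1 (Main result).** *There is a learner that uses*

- *$O(n/\epsilon^2)$ labeled source samples,*
- *$O(\epsilon^{-6}\log^2n)$ deployments of deterministic models, in $O(\epsilon^{-2}\log n)$ batches, and*
- *$\tilde O(n/\epsilon^5)$ unlabeled samples per deployment,*

*and whose output satisfies $\mathbb E[\mathrm{Err}_{\mathcal D_S}(\hat h)+\Gamma(\hat h)]\le\mathrm{OPT}+\epsilon$ for every source and every metric cost. In particular,*
$$\mathbb E\max\{\mathrm{Err}_{\mathcal D_S}(\hat h),\ \mathrm{Err}_{\mathcal D(\hat h)}(\hat h)\}\ \le\ \min_{h:\mathcal X\to[0,1]}\mathrm{Err}_{\mathcal D(h)}(h)+\epsilon.$$

For the 0-1 loss, the running time is $n\cdot\mathrm{poly}(\log n,1/\epsilon)$ and the number of labels is optimal up to a constant. Indeed, when every move costs 1, the task is ordinary agnostic learning in VC dimension $n$.

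The learner replaces $\nu_c$ by the soft maximum
$$P(g)=\gamma\ln\sum_{x,z}e^{(g(z)-g(x)-c(x,z))/\gamma},\qquad \gamma\asymp\epsilon/\log n.$$
Its gradient depends on the hidden matrix of summands only through the row and column sums. Each batch has three steps.

1. Add Gumbel noise to the current score $g$ and deploy the superlevel sets of the result. By (1), the subjects who stay reveal an estimate of every row sum at once.
2. Do the same with $-g$. By symmetry of $c$, this estimates every column sum.
3. Minimize the source risk with the estimated gradient as a linear regularizer, and average the minimizer into $g$.

The learner never uses where a subject goes, so crowding does not affect it. With more deployments, it also does not need to know the stake distribution.

**Corollary 4.2 (Unknown stakes).** *Let the stakes have any distribution, possibly depending on $(x,y)$, such that $\mathbb P(v>1-t\mid X=x)\ge pt$ for all $t\in(0,1]$ and a known $p>0$. For metric costs, $O(\epsilon^{-8}\log^3n)$ deployments give $\mathbb E[\mathrm{Err}_{\mathcal D_S}(\hat h)+\Gamma(\hat h)]\le\mathrm{OPT}+\epsilon$. For $v\equiv1$ and the 0-1 loss, $\hat h$ minimizes the induced risk plus the cost paid by qualified subjects, up to $\epsilon$ in expectation.*

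### 4.2 Lower Bound

The dependence on $n$ cannot be removed.

**Theorem 4.3.** *For infinitely many $n$, a learner that deploys only deterministic models, and has expected excess induced risk at most $0.1$ for all metric costs, needs $\Omega(\sqrt{\log n/\log\log n})$ deployments. Its final output may be any model.*

The proof shows that, on many shuffled copies of one graph, a centralized learner with $q$ deployments does essentially no better than a distributed algorithm with $O(q)$ rounds.

Learning the response is exponentially harder than minimizing the induced risk.

**Theorem 4.4.** *Let $3\mid n$. Suppose that for every metric cost, with probability at least $2/3$, a learner estimates the induced risks of all deterministic models simultaneously within $0.01$. Then it makes $\Omega(n/\log n)$ deployments.*

## 5 Asymmetric Costs

We now keep the triangle inequality and drop symmetry. This allows, for example, costs under which lowering a feature is free.

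### 5.1 Upper Bound

A *personalized round* fixes a model $g$ and shows each subject an independent noisy copy of it. The learner sees only the resulting features. This is a stronger operation than a deployment.

**Theorem 5.1.** *If $c$ satisfies the triangle inequality, then $O(\epsilon^{-4}\log(n/\epsilon))$ personalized rounds suffice to output one model with*
$$\mathbb E\max\{\mathrm{Err}_{\mathcal D_S}(\hat h),\mathrm{Err}_{\mathcal D(\hat h)}(\hat h)\}\le\mathrm{OPT}+\epsilon.$$
*The learner uses $O(n/\epsilon^2)$ source labels and $O(n/\epsilon^4)$ unlabeled samples per round.*

### 5.2 Lower Bound

**Theorem 5.2.** *For large $n$, every learner making at most $(n-1)/200$ ordinary deployments has expected excess induced risk at least $0.4$ for some cost satisfying the triangle inequality.*

## 6 Costs without the Triangle Inequality

We next keep only symmetry, which covers quadratic costs and undirected manipulation graphs. This section uses the 0-1 loss. Its objective is the tradeoff of Chen et al.,
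$$\mathrm{Max}(h):=\max\{\mathrm{Err}_{\mathcal D_S}(h),\mathrm{Err}_{\mathcal D(h)}(h)\}.$$

### 6.1 Upper Bound

**Theorem 6.1.** *Let $c$ be symmetric, and let the stakes have any unknown distribution independent of $(x,y)$. With $O(\epsilon^{-7}\log^2(n/\epsilon))$ deterministic deployments and $n\cdot\mathrm{poly}(\log n,1/\epsilon)$ samples, a learner can output a set $\hat A$ with*
$$\mathbb E\,\mathrm{Max}(\mathbf 1_{\hat A})\le2\min_A\mathrm{Max}(\mathbf 1_A)+\epsilon.$$

The learner minimizes false negatives before the response plus false positives after it. This objective is a relative of the strategic loss of Lechner and Urner (2022).

### 6.2 Lower Bound

**Theorem 6.2.** *Let $n\ge5$. For every learner making $q$ deployments, there are two instances with symmetric costs on which its expected induced risk is at least $\frac12\big(1-\frac{q+1}{n-4}\big)$. In the first, some deterministic model has induced risk $0$. In the second, some deterministic model has $\mathrm{Max}=1/4$.*

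So $o(n)$ deployments can neither approximate the minimum induced risk nor improve the factor 2. Both instances contain feature vectors of source mass zero.

## 7 Conclusions and Future Directions

Under metric costs, the minimum induced risk can be reached long before the response can be predicted. Our exact optimality statement needs uniform stakes and fixed labels. For other populations, OPT is the best worst-case guarantee, but a particular population may admit a better model. Sample sizes remain linear in $n$, as they must for unrestricted models. It remains open to find the exact power of $\log n$, and to decide whether randomized deployments can avoid the lower bound of Theorem 4.3.

## A Proof of Results

An error of $O(\epsilon)$ in an upper bound below becomes $\epsilon$ after rescaling by an absolute constant.

### A.1 Proof of Theorems 3.1 and 3.2

Fix $x$ and let $U(v)=\max_z[v\,h(z)-c(x,z)]$. This function is convex and piecewise linear, with $U(0)=0$ and $U(1)=h^c(x)$. For all but finitely many $v$, its derivative is $h(x')$. Hence
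$$\mathbb E_v\,h(x')=h^c(x).$$
Jensen's inequality gives the first bound of Theorem 3.1, with equality for a linear loss.

A subject moves only if $h(x')-h(x)>c(x,x')\ge0$. So her loss rises by at most $h(x')-h(x)$, which gives the second bound. The third is immediate from the definitions. For arbitrary stakes, the same condition shows that both the expected gain and the expected cost paid are at most $\Gamma(h)$. Label changes therefore add at most $\lambda\Gamma(h)$.

For Theorem 3.2, let $w$ attain $h^c(z)$. The triangle inequality gives
$$h^c(x)\ge h(w)-c(x,w)\ge h^c(z)-c(x,z).$$
So $h^c$ is a Lipschitz model, and every induced risk is at least $\mathrm{Err}_{\mathcal D_S}(h^c)\ge\mathrm{OPT}$. Conversely, no subject with $v\le1$ moves under a Lipschitz model. The best Lipschitz model thus has risk OPT before and after the response, for all stakes and label effects. ∎

### A.2 Optimization from Set Queries

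The first lemma is the standard Frank–Wolfe analysis, in the form we need.

**Lemma A.1.** *Let $K\subseteq[0,1]^V$ be compact and convex, and let $L$ be continuous and convex on $K$. Let $P$ be convex and twice differentiable, with second derivative at most $\beta\|f\|_\infty^2$ in every direction $f$. Starting from $g_0\in K$, set*
$$s_t\in\arg\min_{s\in K}\,[L(s)+\langle G_t,s\rangle],\qquad g_{t+1}=g_t+\tfrac2{t+2}(s_t-g_t).$$
*If $\mathbb E\|G_t-\nabla P(g_t)\|_1\le\rho$ for all $t$, then for $T\ge1$,*
$$\mathbb E(L+P)(g_T)\le\min_K(L+P)+\frac{2\beta}{T+1}+\rho.$$

*Proof.* Let $g^*$ minimize $F=L+P$. Put $\eta=2/(t+2)$ and $e_t=\|G_t-\nabla P(g_t)\|_1$. Convexity of $L$ and smoothness of $P$ give
$$F(g_{t+1})\le F(g_t)+\eta\big[L(s_t)-L(g_t)+\langle\nabla P(g_t),s_t-g_t\rangle\big]+\beta\eta^2/2.$$
By the choice of $s_t$, and since $\|s_t-g^*\|_\infty\le1$, the bracket is at most
$$L(g^*)-L(g_t)+\langle\nabla P(g_t),g^*-g_t\rangle+e_t\le F(g^*)-F(g_t)+e_t.$$
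So $\delta_t=\mathbb EF(g_t)-F(g^*)-\rho$ satisfies $\delta_{t+1}\le(1-\eta)\delta_t+\beta\eta^2/2$. Induction gives $\delta_T\le2\beta/(T+1)$. ∎

Let $V$ be a finite set with $|V|\le N$, where $N\ge2$. Let $C:V\times V\to[0,1]$ be unknown, with zero diagonal. A *set query of accuracy $\xi$* takes a nonempty $S\subseteq V$. For every $u\in V$, it returns both $\min_{w\in S}C(u,w)$ and $\min_{w\in S}C(w,u)$, with arbitrary errors of size at most $\xi$.

**Lemma A.2.** *For any $f:V\to\mathbb R$, one batch of $\lceil1/\xi\rceil+1$ set queries determines $f^C(u)=\max_w[f(w)-C(u,w)]$ within $2\xi$ for all $u$. The same holds for $C^\top$.*

*Proof.* For $0\le j\le\lceil1/\xi\rceil$, put $\theta_j=\max f-j\xi$ and query $S_j=\{f\ge\theta_j\}$. Each number $\theta_j-C(u,S_j)$ is at most $f^C(u)$.

If $w$ attains $f^C(u)$, then $f(w)\ge f^C(u)\ge\max f-1$. So some $j$ has $f(w)-\xi\le\theta_j\le f(w)$, and for this $j$ we get $\theta_j-C(u,S_j)\ge f^C(u)-\xi$. Take the maximum over $j$. The query errors add at most $\xi$. ∎

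**Proposition A.3.** *Let $L$ be a known continuous convex function on $[0,1]^V$. With $O(\epsilon^{-6}\log^2N)$ set queries of accuracy $\xi=\epsilon^2/(256\ln N)$, made in $O(\epsilon^{-2}\log N)$ batches, one can find $g\in[0,1]^V$ with*
$$\mathbb E[L(g)+\nu_C(g)]\le\min_{[0,1]^V}(L+\nu_C)+\epsilon.$$

*Proof.* Set $\gamma=\epsilon/(8\ln N)$ and $\alpha=\epsilon/32$, so that $\xi=\alpha\gamma$. Define
$$Z_{uw}=e^{(g(w)-g(u)-C(u,w))/\gamma},\qquad P(g)=\gamma\ln\sum_{u,w}Z_{uw}.$$
Then $\nu_C\le P\le\nu_C+\epsilon/4$. The second derivative of $P$ in direction $f$ is $\gamma^{-1}$ times the variance of $f(w)-f(u)$ under the law proportional to $Z$. So $P$ is convex, and we may take $\beta=4/\gamma$. Its gradient is
$$\nabla P(g)=\frac b{\|b\|_1}-\frac a{\|a\|_1},\qquad a_u=\sum_wZ_{uw},\quad b_u=\sum_wZ_{wu}.$$

*Estimating the row sums.* Draw independent rate-one exponentials $(E_w)_{w\in V}$ and put $f(w)=g(w)-\gamma\ln E_w$. Then
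$$W_u:=e^{-(f^C(u)-g(u))/\gamma}=\min_w E_w/Z_{uw}$$
is exponential with rate $a_u$. Repeat this independently $m=\lceil\alpha^{-2}\rceil+2$ times, and let $\tilde a_u=(m-1)/\sum_{i\le m}W_u^{(i)}$. The denominator has a gamma distribution, so $\tilde a_u$ has mean $a_u$ and variance $a_u^2/(m-2)$. Hence $\mathbb E|\tilde a_u-a_u|\le\alpha a_u$.

Lemma A.2 gives every $W_u^{(i)}$ within a factor $e^{\pm2\alpha}$. The resulting estimate $\hat a_u$ satisfies $|\hat a_u-\tilde a_u|\le3\alpha\tilde a_u$, whatever the query errors are. Summing over $u$, which needs no independence between coordinates, gives $\mathbb E\|\hat a-a\|_1\le4\alpha\|a\|_1$. Therefore
$$\mathbb E\left\|\frac{\hat a}{\|\hat a\|_1}-\frac a{\|a\|_1}\right\|_1\le\frac{2\,\mathbb E\|\hat a-a\|_1}{\|a\|_1}\le8\alpha.$$

*Estimating the column sums.* Replacing $(g,C)$ by $(-g,C^\top)$ transposes $Z$, so the same procedure estimates $b$. One batch thus gives a gradient with expected $\ell_1$ error at most $16\alpha=\epsilon/2$.

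Apply Lemma A.1 with $T=\lceil32/(\gamma\epsilon)\rceil$ and fresh exponentials at each step. The total error is at most $\epsilon/4+\epsilon/4+\epsilon/2$. The number of queries is $2mT(\lceil1/\xi\rceil+1)=O(\epsilon^{-6}\log^2N)$. ∎

### A.3 Proof of Theorem 4.1 and Corollary 4.2

**Lemma A.4.** *Let $\xi\le1$. Consider at most $Q$ adaptive deployments of the form $\theta\mathbf 1_A$, the first being $h=0$, each with $O\big(\frac n{\epsilon\xi^2}\log\frac{nQ}\epsilon\big)$ samples. After the first, the learner can fix a nonempty set $H$ with $\mathbb E\,\mu(\mathcal X\setminus H)\le4\epsilon$. With probability at least $1-\epsilon$, in every later deployment and for every $x\in H\setminus A$, it estimates within $\xi$ the probability that a subject at $x$ stays.*

*Proof.* Nobody moves to a point of score zero. So a point $x\notin A$ has induced mass $\mu(x)\omega_x$, where $\omega_x$ is its probability of staying. By Bernstein's inequality and a union bound, with probability $1-\epsilon$ all these masses are estimated within $\frac\xi4\max\{\mu(x),\epsilon/n\}$.

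Let $\hat\mu$ be the empirical marginal of the first deployment, and put $H=\{\hat\mu\ge2\epsilon/n\}$. On the event above, points of $H$ have mass at least $\epsilon/n$, and other points have mass at most $3\epsilon/n$. For $x\in H$, dividing the empirical induced mass by $\hat\mu(x)$ estimates $\omega_x$ within $(\xi/2)/(1-\xi/4)\le\xi$. ∎

Whenever we use this lemma, we analyze the run in which any inaccurate estimate is replaced by the true value. It differs from the real run with probability at most $\epsilon$, which costs $O(\epsilon)$ in our bounded objectives.

**Proof of Theorem 4.1.** Let $\widehat{\mathrm{Err}}$ be the empirical source risk on $m_S$ samples, and let $\zeta=\sup_h|\widehat{\mathrm{Err}}(h)-\mathrm{Err}_{\mathcal D_S}(h)|$. The Rademacher complexity of $[0,1]^{\mathcal X}$ is at most $\sum_x\sqrt{\mu(x)/m_S}\le\sqrt{n/m_S}$. By symmetrization and contraction, $m_S=O(n/\epsilon^2)$ gives $\mathbb E\zeta\le\epsilon$.

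Take $H$ from Lemma A.4 and put $\tau=\mu(\mathcal X\setminus H)$. Extend functions on $H$ by zero. Apply Proposition A.3 with $V=H$, $N=n$, $C=c|_{H\times H}$ and $L=\widehat{\mathrm{Err}}$. By (1) and symmetry, deploying $\mathbf 1_S$ answers both halves of the set query $S$. The answers for $u\in S$ are zero.

The restriction to $H$ of an optimal Lipschitz model has $\nu_C=0$ and $L\le\mathrm{OPT}+\zeta+\tau$. So we obtain $g$ with
$$\mathbb E[L(g)+\nu_C(g)]\le\mathrm{OPT}+O(\epsilon).\tag{2}$$

Use Lemma A.2 once more, and clip, to find $f\in[0,1]^H$ with $\|f-g^C\|_\infty\le2\xi\le\epsilon^2$. Output $\hat h=(1-\epsilon)f$. Since $0\le g^C-g\le\nu_C(g)$,
$$\mathrm{Err}_{\mathcal D_S}(\hat h)\le L(g)+\nu_C(g)+2\epsilon+\zeta.\tag{3}$$

Suppose that $x\in H$ and $\delta:=\hat h(z)-\hat h(x)>c(x,z)$. Then $z\in H$. As in Section A.1, $g^C$ is Lipschitz on $H$, so
$$\delta>c(x,z)\ge g^C(z)-g^C(x)\ge\frac\delta{1-\epsilon}-2\epsilon^2.$$
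Hence $\delta<2\epsilon$, and $\Gamma(\hat h)\le2\epsilon+\tau$. With (2) and (3), this proves the first claim. The second follows from Theorems 3.1 and 3.2. ∎

**Proof of Corollary 4.2.** The proof of the first claim above used uniform stakes only to answer set queries. Under $\theta\mathbf 1_S$, a subject at $x\notin S$ leaves exactly when $v\theta>c(x,S)$. This has probability zero if $\theta\le c(x,S)$, and probability at least $p(\theta-c(x,S))$ otherwise.

Deploy these models for $\theta$ on a grid in $[0,1]$ of mesh at most $\xi/2$ that contains both endpoints. Estimate the leaving probabilities within $p\xi/8$ by Lemma A.4. For each $x$, return the least $\theta$ whose estimate exceeds $p\xi/4$, or 1 if there is none. No $\theta\le c(x,S)$ passes this test, and every $\theta\ge c(x,S)+\xi/2$ does. So $O(1/\xi)$ deployments answer a set query with accuracy $\xi$.

Now let $v\equiv1$. For a qualified subject, loss plus cost equals $1-h^c(x)\le1-h(x)$. For an unqualified subject, the loss is $h(x')\ge h^c(x)$. The objective therefore lies between $\mathrm{Err}_{\mathcal D_S}(h^c)\ge\mathrm{OPT}$ and $\mathrm{Err}_{\mathcal D_S}(h)+\Gamma(h)$. ∎

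### A.4 Proof of Theorem 4.3

**Fact (Kuhn et al., 2016; Coupette and Lenzen, 2021, Sections 3–4).** *For every $k\ge2$, there is a graph $G$ with $N\le2^{O(k^2\log k)}$ vertices and maximum degree $\Delta\le2^{O(k\log k)}$ that has an independent set $I$ of size at least $0.99N$ with the following property. Every $u\in I$ has a neighbor $u'$ such that the balls of radius $k$ around $u$ and $u'$ induce isomorphic rooted trees.*

This is their high-girth cluster tree graph of order $k+1$ with parameter $\beta=100(k+2)$, and $I$ is its root cluster.

Consider a learner with $q$ deployments, where $q$ is large, and fix its coins. Put $r=q+1$, $k=2r$, $R=2r(\Delta+3)^r$ and $M=(RN)^2$.

*The instance.* The double cover of $G$ has vertices $(u,\pm)$, with $(u,+)$ adjacent to $(w,-)$ whenever $u$ is adjacent to $w$. Let $W$ consist of $M$ disjoint copies of it. Then $n=|W|=2NM$ satisfies $\log n=O(q^2\log q)$.

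Labels are signs and the source is uniform. Edges cost $1/2$ and other distinct pairs cost 1, which defines a metric. Ties are ordered by independent uniform numbers $U_{w,0}$. Identify $\mathcal X$ with $W$ by a uniformly random label-preserving bijection $\sigma$, hidden from the learner.

Accept exactly the positive vertices lying over $I$. This model makes no error on subjects who start over $I$, so $\mathrm{OPT}\le0.01$.

*From a model to a vertex cover.* Given the output $\hat h$, let $A$ be the set of positive points with $\hat h\ge3/4$. Count $\mathbf 1_A$ as deployment number $r$. Let $K$ consist of the positive points outside $A$ and the negative points adjacent to $A$. This is a vertex cover. Its positive points have $\hat h^c\le3/4$, and its negative points have $\hat h^c\ge1/4$. By Theorem 3.1,
$$\mathrm{Err}_{\mathcal D(\hat h)}(\hat h)\ge|K|/(4n).\tag{4}$$

*Feedback is local.* For each deployment, give every vertex a symbol recording whether it is accepted, together with one more item:

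- a rejected vertex records whether it has an accepted neighbor;
- an accepted vertex records how many rejected neighbors have it as their first accepted neighbor in the tie order.

There are at most $\Delta+3$ symbols. They determine the induced distribution, so we may give them to the learner in its place. A vertex's symbol depends only on acceptance and tie order within distance two. The *history* of a vertex is its sign together with its symbols so far. Membership in $K$ is determined by the final history.

*Threshold processes.* Let $U_{w,t}$, for $w\in W$ and $0\le t\le r$, be independent and uniform on $[0,1]$. Let $\theta$ assign a threshold to each history of fewer than $r$ symbols, so that $\theta$ has at most $R$ coordinates. At step $t$, accept $w$ if $U_{w,t}$ is at most the threshold of its current history. Let $K_\theta$ consist of the positive vertices rejected at step $r$ and the negative vertices adjacent to a positive vertex accepted at that step. It is a vertex cover.

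For fixed $\theta$, membership in $K_\theta$ is an isomorphism-invariant function of the signed ball of radius $2r=k$ and the numbers $U$ on it. Let $p(u,\pm)$ be its probability at $(u,\pm)$. Balls that are trees lift isomorphically to the double cover, with alternating signs. So $p(u',-)=p(u,-)$ for $u\in I$. The edge between $(u,+)$ and $(u',-)$ is always covered, which gives $p(u,+)+p(u,-)\ge1$. Hence
$$\mathbb E|K_\theta|/n\ge0.495\quad\text{for every fixed }\theta.$$

The ratio $|K_\theta|/n$ is an average of $M$ independent, identically distributed variables in $[0,1]$, one per copy. Given $U$, each threshold matters only through its position among $n$ numbers. So the vector of these $M$ variables takes at most $(n+1)^R$ values as $\theta$ varies. Symmetrization and Massart's finite class lemma give, for large $q$,
$$\mathbb E\min_\theta|K_\theta|/n\ge0.495-2\sqrt{2R\ln(n+1)/M}\ge0.48.\tag{5}$$

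*The learner runs a threshold process.* We couple $\sigma$ with $U$ so that $\sigma(K)=K_\theta$ for some data-dependent $\theta$. We reveal $\sigma$ gradually and maintain the following invariant. After step $t$, the transcript and $U_{\cdot,0},\dots,U_{\cdot,t}$ determine all histories on both $\mathcal X$ and $W$, and $\sigma$ is conditionally uniform among the bijections that preserve them. This holds at $t=0$.

The next accepted set $A_{t+1}$ is a function of the transcript. By the invariant, $\sigma(A_{t+1})$ consists of an independent uniform subset of prescribed size from each history class. We may therefore generate it by drawing fresh numbers $U_{\cdot,t+1}$ and taking, in each class, the prescribed number of vertices with the smallest values. This is a threshold rule.

The new symbols on $W$ are now determined. Revealing the symbol of $\sigma(x)$ for each $x$ conditions $\sigma$ exactly on preserving the extended histories. This restores the invariant.

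By (4) and (5), the expected induced risk is at least $0.12$. Averaging over the coins, some instance has expected excess risk at least $0.11$. Finally, $\log n=O(q^2\log q)$ gives $q=\Omega(\sqrt{\log n/\log\log n})$. ∎

### A.5 Proof of Theorem 4.4

We use a reconstruction argument in the style of Dinur and Nissim (2003). Let $n=3m$. Take negative points $x_i$ and positive points $u_i,z_i$, for $i\in[m]$, all of equal mass. Join $x_i$ to $u_i$, and join $x_i$ to $z_j$ when $B_{ij}=1$, for a hidden binary matrix $B$. Edges cost $1/2$ and other distinct pairs cost 1. Fix any tie order.

Choose the columns of $B$ from a binary code of length $m$, distance at least $m/4$ and size $2^{\Omega(m)}$. Such a code exists by the Gilbert–Varshamov bound, and it gives $2^{\Omega(m^2)}$ matrices.

For $I\subseteq[m]$, the model accepting $\{z_j\}\cup\{u_i:i\notin I\}$ has induced risk equal to a known constant plus $\frac1{6m}\sum_{i\in I}B_{ij}$. For two distinct matrices, some such sum differs by at least $m/8$, so the corresponding risks differ by at least $1/48>0.02$. Successful estimates therefore determine $B$.

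For any deployed model, the induced distribution is determined by each point's highest-scoring neighbor, if it has one, with ties broken by the order. So, with the coins fixed, $q$ deployments have at most $(n+1)^{nq}$ transcripts. Some choice of coins succeeds on two thirds of the matrices. Hence $nq\log(n+1)=\Omega(n^2)$. ∎

### A.6 Proof of Theorem 5.1

Let $K=[\epsilon,1-\epsilon]^{\mathcal X}$, $\gamma=\epsilon^2/\ln(n/\epsilon)$ and $L=\widehat{\mathrm{Err}}$, as in Section A.3. Define
$$P(g)=\frac1\epsilon\,\mathbb E_{x,v}\Big[\gamma\ln\sum_ze^{(g(z)-c(x,z)/v)/\gamma}-g(x)\Big].$$
It satisfies the hypothesis of Lemma A.1 with $\beta=1/(\epsilon\gamma)$.

Show each subject the scores $g(z)-\gamma\ln E_z$, with fresh rate-one exponentials, clipped to $[0,1]$. Without clipping, she would choose $z$ with probability proportional to $e^{(g(z)-c(x,z)/v)/\gamma}$. So $\nabla P(g)=(\pi_g-\mu)/\epsilon$, where $\pi_g$ is the feature marginal without clipping. Clipping occurs with probability at most $2ne^{-\epsilon/\gamma}\le\epsilon^2$.

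An empirical marginal from $\lceil n/\epsilon^4\rceil$ samples has expected $\ell_1$ error at most $\epsilon^2$. One extra round with $h=0$ and no noise estimates $\mu$. So Lemma A.1 applies with $\rho=4\epsilon$, and $T=\lceil2\beta/\epsilon\rceil$ rounds minimize $L+P$ within $5\epsilon$ in expectation.

Clip an optimal Lipschitz model to $[\epsilon,1-\epsilon]$. It remains Lipschitz, its source risk rises by at most $\epsilon$, and it has $P\le\gamma\ln n/\epsilon\le\epsilon$. Hence $\mathbb E[\mathrm{Err}_{\mathcal D_S}(g_T)+P(g_T)]\le\mathrm{OPT}+O(\epsilon)$.

Finally, fix $g$ and $x$. Let $z$ attain $g^c(x)$, and put $\delta(x)=g^c(x)-g(x)$. The bracket defining $P$ is at least
$$\big(g(z)-g(x)-c(x,z)/v\big)_+\ge\big(v(g(z)-g(x))-c(x,z)\big)_+\ge(\delta(x)-1+v)_+.$$
The last expression has mean $\delta(x)^2/2$ over $v$. Thus $P(g)\ge\mathbb E_\mu\delta^2/(2\epsilon)\ge\mathbb E_\mu\delta-\epsilon/2$. Theorem 3.1 completes the proof with $\hat h=g_T$. ∎

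### A.7 Proof of Theorem 5.2

Let $m=n-1$. Take one negative point $o$ of mass $1/2$, and positive points $1,\dots,m$ of mass $1/(2m)$ each. Put each $i$ in a hidden set $R$ independently with probability $0.1$. Set $c(o,i)=0$ for $i\in R$, and let all other moves cost 1. The triangle inequality holds because no two free moves are consecutive. Accepting $[m]\setminus R$ has expected induced risk $0.05$.

Fix a tie order. The outcome of a deployment is determined by the first element of $R$ in order of decreasing score. We can simulate it by inspecting points in that order until we meet one in $R$. Each deployment discovers at most one new element of $R$, and each newly inspected point belongs to $R$ with probability $0.1$. So the number $J$ of inspected points satisfies $\mathbb EJ\le10q\le m/20$.

Let $s$ be the 50th largest output score among uninspected positive points, or 0 if there are fewer than 50. With conditional probability at least $1-0.9^{50}>0.99$, we have $\hat h^c(o)\ge s$. All but $J+50$ positive points have loss at least $1-s$. The conditional expected induced risk is therefore at least
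$$\tfrac12(s-0.01)+\tfrac12\Big(1-s-\frac{J+50}m\Big).$$
Its mean is at least $0.45$ for $m\ge1250$. ∎

### A.8 Proof of Theorem 6.1

Let $\kappa(x,z)=\mathbb P(v\le c(x,z))$ for $x\ne z$, and let $\kappa(x,x)=0$. Define $\kappa(x,A)$ as for $c$. Under $\mathbf 1_A$, a subject at $x$ ends up rejected with probability $\kappa(x,A)$, and Lemma A.4 estimates this on $H$. Put $\mu_\pm(x)=\mathbb P_{\mathcal D_S}(X=x,Y=\pm1)$ and
$$J(A)=\mu_+(\mathcal X\setminus A)+\sum_x\mu_-(x)\,(1-\kappa(x,A)).$$
The response can only remove false negatives and add false positives. Hence $\mathrm{Max}(\mathbf 1_A)\le J(A)\le2\,\mathrm{Max}(\mathbf 1_A)$, and it suffices to minimize $J$.

For $A\subseteq H$, let $\hat J(A)$ be the same expression with empirical masses $\hat\mu_\pm$, summed over $H$ only. With $O(n/\epsilon^2)$ labels, $\mathbb E\max_{A\subseteq H}|J(A)-\hat J(A)|=O(\epsilon)$. Also $J(A\cap H)\le J(A)+\mu(\mathcal X\setminus H)$ for every $A$. So it suffices to minimize $\hat J$.

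*Reduction to set queries.* Let $r=\lceil1/\epsilon\rceil$, and for $j\in[r]$ let $\phi_j(t)=\min\{1,(rt-j+1)_+\}$. Then $\frac1r\sum_j\phi_j(t)=t$ on $[0,1]$. On $V=H\cup(H\times[r])$, define $C((x,j),z)=\phi_j(\kappa(x,z))$, and set all other off-diagonal entries to 1. Let
$$L(g)=\sum_{z\in H}\hat\mu_+(z)(1-g(z))+\frac1r\sum_{x\in H}\sum_{j}\hat\mu_-(x)\,g(x,j).$$

For a set query $S$, write $S_j=\{x:(x,j)\in S\}$. Every answer is trivially 0 or 1, except for two kinds:

- the forward answer at $(x,j)\notin S$, which is $\phi_j(\kappa(x,S\cap H))$;
- the backward answer at $z\notin S$, which is $\min_j\phi_j(\kappa(z,S_j))$ by symmetry.

So $r+1$ deployments with accuracy $\xi/r$ answer the query.

For $A\subseteq H$, set $g(z)=\mathbf 1_A(z)$ and $g(x,j)=1-\phi_j(\kappa(x,A))$. This function has $\nu_C(g)=0$ and $L(g)=\hat J(A)$. Proposition A.3, with $N=(r+1)n$, therefore returns $g$ such that, given $H$ and the labeled sample,
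$$\mathbb E[L(g)+\nu_C(g)]\le\min_{A\subseteq H}\hat J(A)+\epsilon.$$

*Rounding.* Draw $\theta$ uniformly from $[0,1]$ and output $\hat A=\{z\in H:g(z)>\theta\}$. If $\kappa(x,\hat A)\le(j-1)/r$, then some $z\in\hat A$ has $C((x,j),z)=0$, and so $\theta<g(x,j)+\nu_C(g)$. At least $r(1-\kappa(x,\hat A))-1$ indices $j$ satisfy this condition. Hence
$$\mathbb E_\theta[1-\kappa(x,\hat A)]\le\frac1r+\nu_C(g)+\frac1r\sum_jg(x,j).$$
Since $\mathbb P_\theta(z\notin\hat A)=1-g(z)$, we get $\mathbb E_\theta\hat J(\hat A)\le L(g)+\nu_C(g)+\epsilon$. ∎

### A.9 Proof of Theorem 6.2

Take a positive point $p$ and a negative point $o$, each of mass $1/2$. Add $m=n-2$ points $z_1,\dots,z_m$ of mass zero, and choose $i^*\in[m]$ uniformly. The following pairs cost 0: $\{p,o\}$, every $\{p,z_i\}$, and every $\{o,z_i\}$ with $i\ne i^*$. All other distinct pairs cost 1. Accepting only $z_{i^*}$ has induced risk 0.

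Fix a tie order, and let $i(h)$ be the first index maximizing $h(z_i)$. If $i(h)\ne i^*$, then $\mathcal D(h)$ is the same as if $\{o,z_{i^*}\}$ also cost 0. In that case $h^c(p)=h^c(o)$, so the induced risk is $1/2$.

Fix the learner's coins and run it on the instance in which every $\{o,z_i\}$ costs 0. Its deployments and its output name at most $q+1$ indices $i(h)$. Unless $i^*$ is among them, the real run is identical and ends with risk $1/2$. Averaging over $i^*$ and the coins gives the first instance.

For the second, take $m=n-4$. Add a positive point $p'$ and a negative point $o'$, at cost 0 from each other and cost 1 from everything else. Give $p,o,p',o'$ mass $1/4$ each. The new pair contributes exactly $1/4$ to the induced risk of every model. So the learner again ends with risk $1/2$, except with probability at most $(q+1)/m$. The model accepting $\{z_{i^*},p'\}$ errs only on $p$ before the response and only on $o'$ after it. Both of its risks equal $1/4$. ∎
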